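\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ex}{ex}

\title{Holonomy Characterization of Deterministic Strategyproof Mechanisms for Single Facility Location on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic unanimous strategyproof mechanisms for locating one facility on a complete connected Riemannian manifold $M$. Costs are geodesic distances, and continuity is not assumed. We show that every two-agent mechanism determines a field of convex cones that is parallel on an open dense set. Conversely, if $M$ is simply connected, every closed convex cone invariant under the holonomy group defines a strategyproof mechanism.

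For simply connected $M$, this determines when the agents can be treated equally. An anonymous mechanism for two agents exists if and only if $M$ splits off a line. All such mechanisms are products of medians with one phantom point and the mechanism of a self-dual cone. An anonymous mechanism for three or more agents exists if and only if $M$ is Euclidean. For general $M$, the two geometric conditions are necessary for the universal cover.

We also obtain characterizations without anonymity. If $M$ is simply connected and real-analytic, the two-agent mechanisms that commute with translations of its Euclidean factor are exactly the translation-invariant cone mechanisms. If no open subset of $M$ is isometric to a product with a half-line, then every mechanism, for any number of agents, is a product of dictatorships.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The Gibbard--Satterthwaite theorem rules out nondictatorial strategyproof choice under unrestricted preferences \cite{Gibbard,Satterthwaite}. Facility location escapes this conclusion because preferences come from a distance. On the line, generalized medians are strategyproof and anonymous \cite{Moulin}. In the Euclidean plane, the anonymous unanimous strategyproof mechanisms apply such medians along two orthogonal axes \cite{KimRoush,PSS}. On the circle, only dictatorships are unanimous and strategyproof \cite{SchummerVohra}. These results raise a common question: which geometric property of the space allows the agents to share the decision?

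Our starting point is Lin's study of two agents \cite{Lin}. For a unanimous translation-invariant strategyproof mechanism in Euclidean space, Lin shows that the output sees the two reports at a right angle. His proofs also show that each agent's attainable outputs form a convex cone, which is self-dual when the mechanism is anonymous. In the plane a self-dual cone is a quadrant, and one recovers coordinatewise rules. In higher dimensions a self-dual cone can be round, so a mechanism need not have any axes. Such a mechanism may therefore survive in a curved space, where no parallel system of axes exists.

We show that it does, and that the relevant property is holonomy: the cone must be preserved by parallel transport. For example, consider positive definite matrices with their affine-invariant metric. The rule
\begin{equation}\label{eq:matrices}
f(a,b)=a^{1/2}\max\{I,\,a^{-1/2}ba^{-1/2}\}\,a^{1/2},
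\end{equation}
with the maximum applied to eigenvalues, is anonymous, unanimous, and strategyproof. For matrices of size at least two, no rule for three agents has these properties.

\paragraph{Our Contributions.}
Let $M$ be a complete connected Riemannian manifold. All mechanisms in this list are deterministic, unanimous, and strategyproof.
\begin{enumerate}
\item Every two-agent mechanism determines two cone fields that are dual and parallel on an open dense set (Theorem~\ref{thm:parallel}). If $M$ is simply connected, every parallel cone field defines a mechanism (Theorem~\ref{thm:cone}).
\item If $M$ is simply connected and real-analytic, every two-agent mechanism that commutes with translations of the Euclidean factor arises in this way (Theorem~\ref{thm:translation}).
\item If $M$ is simply connected, we list all anonymous two-agent mechanisms, without assuming analyticity or translation invariance. They exist exactly when $M=\R\times N$ (Theorem~\ref{thm:anonymous}).
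\item An anonymous mechanism with at least three agents forces $M$ to be flat (Theorem~\ref{thm:flat}). Together with the previous item, this classifies the anonymous mechanisms for every number of agents on every simply connected $M$ other than Euclidean space.
\item If no open subset of $M$ is isometric to a product with a half-line, every mechanism is a product of dictatorships (Theorem~\ref{thm:dictator}). This covers hyperbolic spaces, symmetric spaces of noncompact type, and manifolds of finite volume. A capped cylinder shows that the hypothesis cannot simply be dropped.
\end{enumerate}

\paragraph{Additional Related Work.}
Procaccia and Tennenholtz introduced the approximation viewpoint on facility location \cite{PT}. In Euclidean space of any dimension, Jia proves that unanimous strategyproof mechanisms are continuous. He also shows that those which are anonymous, translation-invariant, and of bounded individual influence are coordinatewise order statistics \cite{Jia}. On manifolds continuity can fail: the cone mechanisms on $\R\times S^2$ may jump at antipodal reports. For the sphere, Chatterjee, Peters, and Storcken obtain dictatorship from Pareto optimality and strengthened incentive conditions \cite{CPS}. Chen and Wang obtain it from unanimity and individual strategyproofness, in a model of choice on strictly convex frontiers that includes the round sphere \cite{ChenWang}. We are not aware of a published characterization for a noncompact curved manifold.

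We use the option-set method \cite{BarberaPeleg} and the standard device of merging agents, as in \cite{ACS}. Lemma~\ref{lem:segment}(a) is the segment argument of \cite{Lin}. The differential inequalities in Lemma~\ref{lem:cones} are in the style of flow-invariance theorems \cite{Brezis}. The passage from invariance along geodesics to parallelism has a precedent in the theory of affine maps \cite{Ohta,Lytchak}. Our use of the Berger--Simons theorem resembles its use for Berwald metrics \cite{Szabo}.

\section{Preliminaries}\label{sec:preliminaries}

\paragraph{Model.}
Throughout, $M$ is a smooth complete connected Riemannian manifold without boundary, of dimension $m\ge1$, with distance $d$. There are $n\ge2$ agents. A mechanism is a map $f:M^n\to M$, and an agent located at $x_i$ has cost $d(x_i,f(\bm x))$. With two agents, the reports are called $a$ and $b$.

\begin{definition}[Strategyproofness]
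We call $f$ strategyproof if $d(x_i,f(\bm x))\le d(x_i,f(x_i',\bm x_{-i}))$ for all $\bm x$, $i$, and $x_i'$.
\end{definition}

\begin{definition}[Unanimity and Anonymity]
We call $f$ unanimous on $U\subseteq M$ if $f(x,\ldots,x)=x$ for all $x\in U$, and unanimous if this holds for $U=M$. We call it anonymous if permuting the reports never changes the output.
\end{definition}

\begin{definition}[Product of Dictatorships]
We call $f$ a product of dictatorships if $M$ is a Riemannian product $M_1\times\cdots\times M_n$ and the $M_i$-coordinate of the output is always that of agent $i$. Factors may be points. If all but one are points, $f$ is dictatorial.
\end{definition}

\paragraph{Cones.}
All cones are closed and convex. The dual of a cone $K$ is $K^*=\{\xi:\ip\xi u\ge0\text{ for all }u\in K\}$, its polar is $K^\circ=-K^*$, and $\Pi_K$ is the nearest-point projection. By Moreau's theorem \cite{Moreau}, $v=\Pi_Kv+\Pi_{K^\circ}v$ is the unique decomposition of $v$ into orthogonal vectors of $K$ and $K^\circ$. The excess of $K$ over $L$ is
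\[
\ex(K,L)=\max_{u\in K,\,|u|\le1}\dist(u,L)
=\max\{\ip u\xi:u\in K,\ \xi\in L^\circ,\ |u|,|\xi|\le1\}.
\]
It satisfies the triangle inequality and $\ex(K,L)=\ex(L^*,K^*)$. Its symmetrization makes the set of cones a compact metric space, on which $\Pi_Kv$ is continuous. We compare cones at nearby points using a smooth orthonormal frame.

We will also use the vector $s(K)=\int_{|v|=1}\Pi_Kv\,dv$. Moreau's theorem gives $s(K)=s(K^*)\in K\cap K^*$. If $s(K)=0$, then every $\xi\in K^*$ is orthogonal to every $\Pi_Kv$, so $K$ is a subspace.

\paragraph{Geometric Notation.}
A vector $v\in T_aM$ is \emph{minimizing from $a$ to $b$} if $\exp_av=b$ and $|v|=d(a,b)$. For close points it is unique and is denoted $\log_ab$. The words ``close'' and ``small'', and all constants $C$, are uniform on compact subsets of the open set under discussion. Since squared distance is locally strongly convex, close points satisfy
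\begin{equation}\label{eq:convex}
d(b,z)\le d(b,w)\quad\Longrightarrow\quad\ip{\log_wb}{\log_wz}\ge\tfrac14d(w,z)^2 .
\end{equation}
Identify tangent spaces by parallel transport along the segment from $x$ to $y$. By the Jacobi equation, the derivatives of $y\mapsto\log_xy$ and $y\mapsto-\log_yx$ are then both $I+O(d(x,y)^2)$.

A field is \emph{parallel} if it is preserved by parallel transport. A parallel field on an open set is invariant under the rotations $e^{tR(X,Y)}$, where $R$ is the curvature tensor. If $M$ is simply connected, parallel fields correspond to objects at one point that are invariant under the holonomy group $H$. We use the following classical facts.
\begin{itemize}
\item[(G1)] A parallel distribution splits $M$ locally as a product, and globally if $M$ is simply connected. In the latter case $M$ is a product of a Euclidean factor $\R^k$ and irreducible factors. The group $H$ is compact and is the product of their holonomy groups, and its fixed vectors are the vectors tangent to $\R^k$ \cite[Ch.~IV]{KN}.
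\item[(G2)] An irreducible simply connected $M$ is a symmetric space unless $H$ is transitive on the unit sphere \cite{Simons}.
\item[(G3)] In a simply connected symmetric space of dimension $m$, the cut locus of a point is its first conjugate locus \cite{Crittenden}. It is covered by countably many smooth images of manifolds of dimension at most $m-2$ \cite[Ch.~VII, \S3]{Helgason}.
\item[(G4)] If $M$ is simply connected and real-analytic, the holonomy group of every nonempty connected open subset is all of $H$ \cite[Ch.~II, \S10]{KN}.
\end{itemize}

\section{Necessary Conditions and Regularity}\label{sec:necessary}

We first describe the attainable outputs by cones. We then show that the cones are parallel outside a closed nowhere dense set.

\subsection{Option Sets and Their Cones}

\begin{lemma}\label{lem:segment}
Let $f$ be strategyproof.
\begin{itemize}
\item[(a)] If $f(\bm x)=w$ and $x_i'$ lies on a minimizing geodesic from $x_i$ to $w$, then $f(x_i',\bm x_{-i})=w$.
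\item[(b)] For fixed $\bm x_{-i}$, the outputs attainable by agent $i$ form a closed set, and truthful reporting selects a nearest point of it. Her cost is therefore $1$-Lipschitz in her location.
\item[(c)] Freezing some reports, or merging several agents into one, gives a strategyproof mechanism.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), assume $x_i'\ne x_i$ and let $w'$ be the new output. Then
\[
d(x_i,w)\le d(x_i,w')\le d(x_i,x_i')+d(x_i',w')\le d(x_i,x_i')+d(x_i',w)=d(x_i,w).
\]
So the given segment from $x_i$ to $x_i'$ extends to a geodesic of length $d(x_i,w)$ ending at $w'$. Geodesics do not branch, and hence $w'=w$. For (b), the nearest-point property is the definition of strategyproofness, and an agent at a limit of attainable outputs must have cost zero. For (c), change the reports of the merged agents one at a time.
\end{proof}

For the rest of this section, $f$ is a strategyproof two-agent mechanism that is unanimous on an open set $U$. The case $U\ne M$ is needed in Section~\ref{sec:multi}. The option sets are $O_1(b)=f(M,b)$ and $O_2(a)=f(a,M)$. Note that $w\in O_1(b)$ if and only if $f(w,b)=w$.

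For $w\in U$, define the cone $A_w\subseteq T_wM$ as the polar of
\[
\{u:\exp_w(tu)\in O_1(w)\text{ for all sufficiently small }t\ge0\}.
\]
Define $B_w$ in the same way from $O_2(w)$. These will turn out to be the directions in which agents 1 and 2, respectively, cannot pull the facility away from $w$. Every statement below has a mirror image in which the agents, and $A$ and $B$, are exchanged.

\begin{lemma}\label{lem:cones}
Let $w,b\in U$ be close.
\begin{itemize}
\item[(a)] If $w\in O_1(b)$, then the segment from $w$ to $b$ lies in $O_1(b)$.
\item[(b)] We have $w\in O_1(b)$ if and only if $\log_wb\in B_w$. The set $B$ is closed in $TU$.
\item[(c)] If $w\in O_1(b)$ and $b\in O_1(c)$ for some $c\in M$, then $w\in O_1(c)$.
\item[(d)] We have $A_w^*\subseteq B_w$. If $\gamma$ is a geodesic in $U$ with $\gamma'(0)\in B_{\gamma(0)}$, then $\gamma'(t)\in A^*_{\gamma(t)}$ for all $t>0$.
\end{itemize}
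\end{lemma}

\begin{proof}
(a) Let $x=x(t)$ run from $w$ to $b$, and put $z=f(x,b)$ and $\rho(t)=d(x,O_1(b))^2$. Agent 2 could obtain $x$, so $d(b,z)\le d(b,x)$. By \eqref{eq:convex}, $\ip{\log_xb}{\log_xz}\ge0$. Thus the upper right Dini derivative $D^+\rho$ is nonpositive. Since $\rho(0)=0$, we get $\rho\equiv0$.

(b) By the mirror image of (a), $B_w$ is the polar of the vectors $\log_wz$ with $z\in O_2(w)$ close to $w$. If $f(w,b)=w$, the first-order condition for a nearest point gives $\log_wb\in B_w$. If $\log_wb\in B_w$, then \eqref{eq:convex} applied to $z=f(w,b)$ gives $z=w$.

Now let $w\in O_1(b)$, let $b'$ be close to $b$, and put $w'=f(w,b')\in O_1(b')\cap O_2(w)$. By \eqref{eq:convex} and $\log_wb\in B_w$,
\[
\tfrac14d(w,w')^2\le\ip{\log_wb'-\log_wb}{\log_ww'}.
\]
Hence
\begin{equation}\label{eq:lipschitz}
d(w,O_1(b'))\le C\,d(b,b').
\end{equation}
The relation $w\in O_1(b)$ is therefore closed among close pairs, so $B$ is closed.

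(c) Let $x=x(t)$, $t\in[0,1]$, run from $b$ to $w$. Lemma~\ref{lem:segment}(a) gives $w\in O_1(x)$. Put $z=f(x,c)$ and $\rho(t)=d(x,z)^2=d(x,O_1(c))^2\le d(x,b)^2$. Since $f(x,z)=z$, we have $\log_zx\in A_z$. By \eqref{eq:lipschitz}, some $w'\in O_1(z)$ is within $Cd(x,z)$ of $w$, and $\ip{\log_zx}{\log_zw'}\le0$. Replacing $w'$ by $w$ and transporting to $x$ gives
\[
-\ip{\log_xz}{\log_xw}\le C\rho.
\]
The velocity of $x$ is $\log_xw/(1-t)$, so $D^+\rho\le C\rho/(1-t)$. Since $\rho(0)=0$, Gronwall's inequality and continuity give $\rho\equiv0$.

(d) By (a) and (b), the set of times with $\gamma'(t)\in B$ is closed and contains a right neighborhood of each of its points. So it contains all $t\ge0$. For $t>0$ and small $\epsilon>0$, we then have $\gamma(t-\epsilon)\in O_1(\gamma(t))$, whence $\gamma'(t)\in A^*_{\gamma(t)}$. Finally, $A_w^*$ is generated by the vectors $-\log_wz$ with $z\in O_1(w)$ close to $w$. Each of these is the final velocity of a geodesic starting in $B_z$, so it lies in $B_w$.
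\end{proof}

Parts (b) and (c) show that, for close points,
\begin{equation}\label{eq:nested}
\log_xy\in B_x\ \text{ and }\ \log_yz\in B_y\quad\Longrightarrow\quad\log_xz\in B_x .
\end{equation}
Taking $z$ at a fixed small distance from $y$, we obtain
\begin{equation}\label{eq:excess}
\log_xy\in B_x\quad\Longrightarrow\quad\ex(B_y,B_x)\le C\,d(x,y).
\end{equation}

\begin{lemma}\label{lem:global}
Suppose $U=M$. For all $w,b\in M$, we have $w\in O_1(b)$ if and only if $b\in\exp_w(B_w)$.
\end{lemma}

\begin{proof}
If $f(w,b)=w$, move the second report close to $w$ along a minimizing geodesic and apply Lemma~\ref{lem:cones}(b). Conversely, subdivide a geodesic from $w$ to $b$ that starts in $B_w$. By parts (d) and (b), each division point lies in the set $O_1$ of the next one. Apply part (c) repeatedly, starting from $b\in O_1(b)$.
\end{proof}

\subsection{The Cones Are Parallel}

Call $w\in U$ \emph{regular} if $B_w=A_w^*$. A \emph{limit cone} at $w$ is a limit of cones $A_x$ as regular points $x$ tend to $w$.

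\begin{lemma}\label{lem:limit}
Regular points are dense in $U$. Every limit cone $L$ at $w$ satisfies $B_w^*\subseteq L\subseteq A_w$. The cone $A_w$ is the union of the limit cones at $w$, and $B_w$ is the union of their duals. In particular, $w$ is regular if and only if it has only one limit cone.
\end{lemma}

\begin{proof}
Since $A$ is closed, $w\mapsto A_w$ is upper semicontinuous. It is therefore continuous on a dense set \cite{Fort}. At a point $w$ of continuity, letting $t\downarrow0$ in Lemma~\ref{lem:cones}(d) gives $B_w\subseteq A_w^*$, so $w$ is regular.

Closedness gives $L\subseteq A_w$ and $L^*\subseteq B_w$, which are the stated inclusions. Let $\gamma$ be a geodesic with $\gamma'(0)\in A_w$. For small $t>0$, the vector $\gamma'(t)$ lies in $B^*_{\gamma(t)}$, and hence in every limit cone at $\gamma(t)$. A limit of such cones as $t\downarrow0$ is a limit cone at $w$ that contains $\gamma'(0)$. The statement about $B_w$ is the mirror image.
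\end{proof}

\begin{lemma}\label{lem:open}
A point $w\in U$ is regular if and only if $A_w\cap(-B_w)=\{0\}$. The set $\Omega$ of regular points is open, and $A$ is continuous on $\Omega$.
\end{lemma}

\begin{proof}
A regular point clearly satisfies the condition. Suppose that $w$ satisfies it. We show that all points near $w$ are regular.

By duality, $A_w^*-B_w^*=T_wM$. Choose continuous positively homogeneous maps $p:T_wM\to A_w^*$ and $q:T_wM\to B_w^*$ with $p(e)-q(e)=e$. For instance, define them on the signed basis vectors and extend linearly on orthants. As $x\to w$,
\[
\ex(A_w^*,B_x)\le\ex(A_w^*,A_x^*)=\ex(A_x,A_w)\to0,
\]
and likewise $\ex(B_w^*,A_x)\to0$. In normal coordinates at $w$, for $x,y$ near $w$ and small $e$, it follows that
\[
\exp_x\big(\Pi_{B_x}p(e)\big)-\exp_y\big(\Pi_{A_y}q(e)\big)=x-y+e+\theta(e),\qquad|\theta(e)|\le\tfrac12|e|.
\]
By Brouwer's theorem, this vanishes for some $|e|\le2|x-y|$. We obtain a point $z$ within $Cd(x,y)$ of $x$ and $y$, with $\log_xz\in B_x$ and $\log_yz\in A_y$. Using \eqref{eq:excess}, its mirror image, and $B_z^*\subseteq A_z$, we get
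\[
\ex(B_x^*,A_y)\le\ex(B_x^*,B_z^*)+\ex(A_z,A_y)\le C\,d(x,y).
\]
For regular $x$ we have $B_x^*=A_x$. Thus $A$ is Lipschitz on the regular points near $w$. Every point near $w$ then has only one limit cone, and Lemma~\ref{lem:limit} finishes the proof.
\end{proof}

\begin{theorem}\label{thm:parallel}
Let $f$ be a strategyproof two-agent mechanism that is unanimous on an open set $U$. Then $\Omega$ is open and dense in $U$, and the cone fields $A$ and $B=A^*$ are parallel on $\Omega$.
\end{theorem}

\begin{proof}
Only parallelism remains to be shown. Let
\[
\Lambda=\{(x,\alpha,\beta):x\in\Omega,\ \alpha\in A_x,\ \beta\in A_x^*,\ \ip\alpha\beta=0\}.
\]
This set is closed in $T\Omega\oplus T\Omega$. By Moreau's theorem, $(x,\alpha,\beta)\mapsto(x,\alpha-\beta)$ is a homeomorphism from $\Lambda$ onto $T\Omega$. Let $Z_1$ be the smooth vector field on $T\Omega\oplus T\Omega$ whose flow moves $x$ with velocity $\alpha$ and transports $\alpha$ and $\beta$ in parallel. Define $Z_2$ similarly, with velocity $\beta$.

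\textbf{Step 1: The forward flows preserve $\Lambda$.}
By symmetry it suffices to treat $Z_1$. Let $\gamma$ have initial velocity $\alpha$, and identify the tangent spaces along $\gamma$ by parallel transport. By Lemma~\ref{lem:cones}(d), $\alpha\in A_{\gamma(t)}$ for $t\ge0$. Let $T_t$ be the closure of $A_{\gamma(t)}+\R\alpha$.

For close times $s<t$, let $J$ be the derivative of $\log_{\gamma(s)}$ at $\gamma(t)$. Then $J\alpha=\alpha$ and $J=I+O((t-s)^2)$. For $e\in A_{\gamma(t)}$, the mirror image of \eqref{eq:nested} gives
\[
\log_{\gamma(s)}\exp_{\gamma(t)}(\epsilon e)=(t-s)\alpha+\epsilon Je+o(\epsilon)\in A_{\gamma(s)}.
\]
Hence $JT_t\subseteq T_s$. If $[0,t]$ is divided into $k$ equal parts, the product of the corresponding maps $J$ is $I+O(1/k)$. Therefore $T_t\subseteq T_0$, and $\beta\in T_0^*\subseteq T_t^*\subseteq A^*_{\gamma(t)}$.

\textbf{Step 2: The field $\Pi_A\gamma'$ is parallel along every geodesic $\gamma$ in $\Omega$.}
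Take a small closed ball in the topological manifold $\Lambda$. For small $t>0$, the time-$t$ map of $Z_i$ sends the ball into $\Lambda$ and is uniformly close to the identity. By Brouwer's theorem its image contains the center. Thus the backward flows also preserve $\Lambda$. Since $\Lambda$ is closed, the Lie product formula shows that the flow of $Z_1-Z_2$ preserves it. This flow transports $\alpha$ and $\beta$ along the geodesic with velocity $v=\alpha-\beta$, and $\alpha=\Pi_Av$.

\textbf{Step 3: The cone is parallel.}
Put $E(x,v)=\frac12|\Pi_{A_x}v|^2$. Its gradient in $v$ is $\Pi_{A_x}v$, which is jointly continuous. Fix $x\in\Omega$, a unit vector $e$, and a small vector $v$ at $x$. Let $p=\exp_x(-v)$ and $y=\exp_x(\epsilon e)$, and identify $T_pM$ and $T_yM$ with $T_xM$ by transport. Step 2 gives
\[
E(y,-\log_yp)=E(p,\log_py),\qquad\Pi_{A_p}v=\Pi_{A_x}v.
\]
Both $-\log_yp$ and $\log_py$ have the form $v+\epsilon(e+O(|v|^2))+o(\epsilon)$. When we expand the first identity, the terms $\epsilon\ip{\Pi_{A_x}v}{e}$ cancel. So the derivative of $E(y,v)$ at $\epsilon=0$ exists and is $O(|v|^3)$. It is positively homogeneous of degree two in $v$, and must therefore vanish.

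Thus $E$ is preserved by transport along geodesics in $\Omega$, and by approximation along all curves in $\Omega$. The same holds for $A_x=\{v:E(x,v)=\frac12|v|^2\}$.
\end{proof}

\begin{lemma}\label{lem:forward}
Let $\gamma$ be a geodesic in $U$ that starts at $x\in\Omega$ with $\gamma'(0)\in A_x\cap B_x$. Then $\gamma(t)\in\Omega$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Suppose $y=\gamma(t_0)$ is the first point outside $\Omega$, and let $L$ be the transport of $A_x$ to $y$. Apply \eqref{eq:excess} and its mirror image to $\gamma(t)$ and $y$, and let $t\uparrow t_0$. We get $A_y\subseteq L$ and $B_y\subseteq L^*$. So $y$ is regular by Lemma~\ref{lem:open}, a contradiction.
\end{proof}

\section{Characterizations under Symmetry}\label{sec:symmetry}

We now construct a two-agent mechanism from a parallel cone field. We then show that these mechanisms, together with medians, exhaust the possibilities under the symmetry assumptions described in the introduction.

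\subsection{Cone Mechanisms}

\begin{mechanism}[Cone Mechanism]\label{mech:cone}
Fix a parallel cone field $K$ on $M$. Given reports $a,b$, choose any minimizing vector $v$ from $a$ to $b$, and output $\exp_a(\Pi_Kv)$.
\end{mechanism}

\begin{lemma}\label{lem:rectangle}
Let $K$ be parallel, and let $p\in K_a$ and $q\in K_a^\circ$ be orthogonal. There is a map $\sigma:\R^2\to M$ with $\sigma(0,0)=a$ whose coordinate fields are parallel and equal $p,q$ at the origin. In particular, $\sigma$ maps straight lines to geodesics.
\end{lemma}

\begin{proof}
The function $t\mapsto\ip{e^{tR(X,Y)}p}{q}$ has a maximum at zero. So $\ip{R(X,Y)p}{q}=0$ for all $X,Y$, which means $R(p,q)=0$. The same holds for all parallel translates of the pair.

Transport $q$ along $\gamma(s)=\exp_a(sp)$ and put $\sigma(s,t)=\exp_{\gamma(s)}(tq)$. The Jacobi field $\partial_s\sigma$ starts at $p$ with zero derivative, so it is the parallel translate of $p$. Hence $\nabla_t\partial_s\sigma=\nabla_s\partial_t\sigma=\nabla_t\partial_t\sigma=0$. Finally, $\nabla_s\partial_s\sigma$ vanishes at $t=0$, and its $t$-derivative is $R(q,p)p=0$.
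\end{proof}

In Mechanism~\ref{mech:cone}, the reports are thus opposite corners of a flat rectangle, and the output is a third corner. If $\bar v\in T_bM$ is the initial velocity of the reversed geodesic, then
\begin{equation}\label{eq:symmetric}
\exp_a(\Pi_Kv)=\exp_b(\Pi_{K^*}\bar v).
\end{equation}

\begin{lemma}\label{lem:domination}
Let $M$ be simply connected, and let $\phi:TM\to\R$ be parallel and sublinear on each tangent space. If $v$ is minimizing from $a$ to $b$, then $\phi(v)\le\int\phi(\sigma')$ for every piecewise smooth path $\sigma$ from $a$ to $b$.
\end{lemma}

\begin{proof}
Choose a subgradient $\xi$ of $\phi$ at $v$. On each factor in (G1), with holonomy group $H_i$, define the parallel sublinear function $\phi_i(u)=\max_{h\in H_i}\ip{h\xi_i}{u}$. Then $\phi\ge\sum_i\phi_i$, with equality at $v$. So it suffices to treat each $\phi_i$ on its own factor. On the Euclidean factor it is linear. If $H_i$ is transitive on the sphere, it is a nonnegative multiple of the norm. Both cases are immediate. By (G2), we may now assume that $M$ is symmetric.

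By replacing $v$ with $(1-\epsilon)v$ and extending $\sigma$ slightly, we may assume that $b$ is outside the cut locus of $a$. By (G3), a $C^1$-small perturbation of $\sigma$ with the same endpoints avoids the cut locus. Write $\sigma(t)=\exp_av_t$, where $v_t$ runs from $0$ to $v$. For almost every $t$, the derivative of $\phi(v_t)$ is $\ip\zeta{\dot v_t}$, where $\zeta$ is any subgradient at $v_t$.

Transport $\zeta$ along the geodesic $\gamma$ with initial velocity $v_t$. The function $s\mapsto\ip{e^{sR(X,Y)}\gamma'}{\zeta}$ is at most $\phi(\gamma')$, with equality at zero. As before, $R(\gamma',\zeta)=0$. Hence $\ip J\zeta$ is affine for every Jacobi field $J$ along $\gamma$. Taking $J(0)=0$ and $J'(0)=\dot v_t$, we get $\ip\zeta{\dot v_t}=\ip\zeta{\sigma'(t)}\le\phi(\sigma'(t))$. Integration proves the lemma.
\end{proof}

\begin{theorem}\label{thm:cone}
Let $M$ be simply connected and let $K$ be a parallel cone field. A point $w$ is a possible output of Mechanism~\ref{mech:cone} at $(a,b)$ if and only if it is both a nearest point to $b$ in $\exp_a(K_a)$ and a nearest point to $a$ in $\exp_b(K_b^*)$. Consequently, the mechanism is unanimous and strategyproof for every choice of minimizing vectors.
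\end{theorem}

\begin{proof}
Let $w=\exp_a(\Pi_Kv)$ and put $\phi=\dist(\cdot,K)$. By Lemma~\ref{lem:rectangle}, $d(w,b)\le\phi(v)$. For $w'=\exp_au$ with $u\in K_a$, follow this geodesic to $w'$ and then a minimizing geodesic to $b$. The first part contributes nothing to the integral of $\phi$, so Lemma~\ref{lem:domination} gives $\phi(v)\le d(w',b)$. This is the first nearest-point property. The second follows from \eqref{eq:symmetric}. Every deviation of agent 2 gives an output in $\exp_a(K_a)$, and every deviation of agent 1 gives one in $\exp_b(K^*_b)$. So the mechanism is strategyproof.

Conversely, suppose that $w$ has both properties. Let $p\in T_wM$ be the final velocity of a minimizing geodesic from $a$ to $w$, parametrized on $[0,1]$. Let $q$ be minimizing from $w$ to $b$. Lemma~\ref{lem:domination}, applied to the distances from $K$ and $K^\circ$, shows that $p\in K_w$ and $q\in K_w^\circ$. Hence $\ip pq\le0$. The first geodesic lies in $\exp_a(K_a)$, so moving backward along it cannot approach $b$. This gives $\ip pq\ge0$.

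Lemma~\ref{lem:rectangle} now provides $v\in T_aM$ with $\exp_av=b$, $\exp_a(\Pi_Kv)=w$, and $|v|^2=|p|^2+|q|^2$. For a minimizing vector $v'$ from $a$ to $b$, the two nearest-point properties give $|p|\le|\Pi_Kv'|$ and $|q|\le|\Pi_{K^\circ}v'|$. So $v$ is minimizing as well.
\end{proof}

\subsection{Translation-Invariant Mechanisms}

On a simply connected manifold, call a mechanism \emph{translation-invariant} if it commutes with the translations of the Euclidean factor $\R^k$. When $k=0$, this is no restriction.

\begin{theorem}\label{thm:translation}
Let $M$ be simply connected and real-analytic. A two-agent mechanism is unanimous, translation-invariant, and strategyproof if and only if it is a cone mechanism with a translation-invariant choice of minimizing vectors.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:cone}. For necessity, Theorem~\ref{thm:parallel} and (G4) show that the cones at regular points are holonomy-invariant. By Lemma~\ref{lem:limit}, so are $A_w$ and $B_w$ at every point $w$.

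Suppose that $0\ne u\in A_w\cap(-B_w)$. Let $\bar u$ be the average of $u$ over $H$; it lies in the same cone. We claim that $\bar u\ne0$. Otherwise $-u$ lies in the cone generated by the orbit $Hu$, and so $u\in A_w\cap B_w$. At time 1, the geodesic with initial velocity $u$ then has velocity $u_1\in A^*\cap B^*\subseteq A^*\cap A$. Therefore $\ip{u_1}{hu_1}\ge0$ for every holonomy element $h$, with strict inequality near the identity. The average of $u_1$ is then nonzero. But this average is the transport of $\bar u$, which proves the claim.

By (G1), $\bar u$ is tangent to $\R^k$. Lemma~\ref{lem:cones}(d) gives $\bar u\in B^*$ at $\exp_w\bar u$, and translation invariance gives $\bar u\in B_w^*$. This contradicts $-\bar u\in B_w$.

By Lemma~\ref{lem:open}, every point is regular, so $K=-A$ is parallel on $M$. Lemma~\ref{lem:global} gives $O_2(a)=\exp_a(K_a)$ and $O_1(b)=\exp_b(K_b^*)$. Theorem~\ref{thm:cone} identifies $f$ as a cone mechanism. The minimizing vectors can be chosen for one profile in each translation class and then translated.
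\end{proof}

\subsection{Anonymous Mechanisms}

For an anonymous mechanism $A=B$, so all limit cones are self-dual. A self-dual cone contains no line and has nonempty interior. Call a unit vector $e$ an \emph{axis} of a self-dual cone $L$ if $L=\R_+e\oplus(L\cap e^\perp)$. An axis spans an extreme ray, so distinct axes are orthogonal. Hence
\[
L=\R_+e_1\oplus\cdots\oplus\R_+e_r\oplus K,
\]
where $e_1,\ldots,e_r$ are the axes and $K$ is a self-dual cone without axes in their orthogonal complement $V$. The \emph{type} of $L$ consists of the unordered set of lines $\R e_j$ and the cone $K$. It forgets only the signs of the axes.

\begin{proposition}\label{prop:type}
Let $f$ be an anonymous strategyproof two-agent mechanism that is unanimous on an open set $U$. At each point of $U$ all limit cones have the same type, and this type is parallel on all of $U$.
\end{proposition}

\begin{proof}
Fix $w\in U$.

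\textbf{Step 1: Finitely many limit cones tile $A_w$.}
Let $L=\lim A_{x_k}$ be a limit cone at $w$, and let $y=\exp_wu$ for a small $u\in\inte L$. For large $k$ we have $\log_{x_k}y\in A_{x_k}$. By Lemma~\ref{lem:forward} and Theorem~\ref{thm:parallel}, $y$ is regular and $A_y$ is the transport of $A_{x_k}$. In the limit, $A_y$ is the radial transport of $L$.

It follows that distinct limit cones have disjoint interiors. Self-dual cones form a compact family, so their solid angles are bounded away from zero. Thus there are finitely many limit cones, and their union is $A_w$ by Lemma~\ref{lem:limit}.

\textbf{Step 2: They have the same type.}
Three tiles meet in a convex set of dimension at most $m-2$, since otherwise two of them would overlap. Join two tiles by a generic segment in $\inte A_w$. Consecutive tiles $L,L'$ along the segment share a point $u$ that has a neighborhood contained in $L\cup L'$. Scale $u$ to be small. By Step 1, the limit cones at $\exp_wu$ are exactly the transports of $L$ and $L'$. Lemma~\ref{lem:limit} then shows that $L\cup L'$ is convex.

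Let $e$ be the unit normal of a hyperplane separating $L$ from $L'$, with $e\in L^*=L$ and $-e\in L'^*=L'$. The convex cone $L\cup L'$ contains the line $\R e$, so it equals $\R e\oplus L_0$ for a cone $L_0\subseteq e^\perp$. Therefore $L=\R_+e\oplus L_0$ and $L'=\R_+(-e)\oplus L_0$. These cones have the same type.

\textbf{Step 3: The type is parallel.}
Let $y$ tend to $w$. A limit cone $L'$ at $y$ is then arbitrarily close to one of the finitely many limit cones $L$ at $w$. Fix a unit vector $u\in\inte L$ and a large constant $\lambda$, and put $z=\exp_w(\lambda d(w,y)u)$. Then $\log_yz\in\inte L'$. By Step 1, transport along the two segments through $z$ carries $L'$ to $L$. This differs from direct transport by an orthogonal map $I+O(d(w,y)^2)$.

Measure the distance between two types by the least value of $\|Q-I\|$ over orthogonal maps $Q$ carrying one to the other, allowing the value $\infty$. In a parallel frame along any geodesic, the type has metric derivative zero at every point. It is therefore constant. Approximation extends this to all curves.
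\end{proof}

\begin{mechanism}[Medians and a Self-Dual Cone]\label{mech:anonymous}
Let $M=\R^r\times M'$, where $r\ge0$ and $M'$ may be a point. Fix $\tau_1,\ldots,\tau_r\in[-\infty,\infty]$ and a parallel self-dual cone field on $M'$. In the $j$th real coordinate, output $\med(a_j,b_j,\tau_j)$. On $M'$, apply Mechanism~\ref{mech:cone}, with a minimizing geodesic that depends only on the unordered pair $\{a,b\}$.
\end{mechanism}

\begin{theorem}\label{thm:anonymous}
Let $M$ be simply connected. A two-agent mechanism is unanimous, anonymous, and strategyproof if and only if it is an instance of Mechanism~\ref{mech:anonymous}. Such a mechanism exists if and only if $M$ is isometric to $\R\times N$ for some $N$, possibly a point. If a manifold that is not simply connected admits such a mechanism, its universal cover has this product form.
\end{theorem}

\begin{proof}
Mechanism~\ref{mech:anonymous} is unanimous, and it is anonymous by \eqref{eq:symmetric}. In each factor, no deviation reduces an agent's distance to the output; on $M'$ this is Theorem~\ref{thm:cone}. Squared distances add, so the mechanism is strategyproof.

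Conversely, let $f$ have the three properties. By Proposition~\ref{prop:type} and (G1), $M=\R^r\times M'$ with $TM'=V$, and at every regular point
\[
A_x=\R_+\epsilon_1(x)e_1\oplus\cdots\oplus\R_+\epsilon_r(x)e_r\oplus K,\qquad\epsilon_j(x)\in\{1,-1\},
\]
where $K$ is parallel. Suppose that $\epsilon_j(x)=1$ and $\epsilon_j(y)=-1$, and let $w=f(x,y)$. By Lemmas~\ref{lem:global} and~\ref{lem:cones}(d), there are geodesics from $w$ to $x$ and to $y$ with final velocities in $A_x$ and $A_y$. Hence $x_j\ge w_j\ge y_j$. So there is a threshold $\tau_j\in[-\infty,\infty]$ such that $\epsilon_j(x)=1$ for $x_j>\tau_j$ and $\epsilon_j(x)=-1$ for $x_j<\tau_j$.

Lemma~\ref{lem:limit} now determines $A$ everywhere: its $j$th factor is the whole line when $x_j=\tau_j$. Write $b'$ for the $M'$-coordinate of $b$. By Lemma~\ref{lem:global},
\[
O_1(b)=O_2(b)=\{x\in\R^r:x_j\text{ lies between }b_j\text{ and }\tau_j\text{ for all }j\}\times\exp_{b'}(-K).
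\]
Nearest points in a product are found factor by factor. In the real coordinates they are the stated medians. On $M'$, Theorem~\ref{thm:cone} gives the cone mechanism of $-K$. By anonymity and \eqref{eq:symmetric}, the same geodesic can be used for both orders of the reports.

It remains to prove the existence statements. On $\R\times N$, the cone field $\{(t,\xi):t\ge|\xi|\}$ is parallel and self-dual. Conversely, for any $M$, the type in Proposition~\ref{prop:type} lifts to the universal cover. There it gives a nonzero parallel vector field, namely $e_1$ if $r\ge1$ and $s(K)$ otherwise. By (G1), the cover splits off a line.
\end{proof}

For example, let $\mathbb H^k$ be hyperbolic space with $k\ge2$. The only self-dual cones invariant under the holonomy of $\R\times\mathbb H^k$ are $\{\pm t\ge|\xi|\}$, and $\mathbb H^k$ itself has none. So $\R\times\mathbb H^k$ has exactly two anonymous unanimous strategyproof two-agent mechanisms. The rule \eqref{eq:matrices} is the cone mechanism of the positive semidefinite cone.

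\section{Multiagent Mechanisms}\label{sec:multi}

\subsection{Three Anonymous Agents Force Flatness}

\begin{theorem}\label{thm:flat}
If $M$ admits a unanimous anonymous strategyproof mechanism for some $n\ge3$, then $M$ is flat. A simply connected $M$ admits one if and only if it is isometric to $\R^m$.
\end{theorem}

\begin{proof}
In $\R^m$, a coordinatewise median has the required properties. For necessity, let $f$ be anonymous, strategyproof, and unanimous on a nonempty open set $U$. We show that $U$ has a nonempty flat open subset. Applying this to every open subset of $M$ shows that the curvature vanishes on a dense set, and hence everywhere.

\textbf{Step 1: Freeze one agent.}
Let $A,B$ be the cones of the two-agent mechanism $h(a,b)=f(a,b,\ldots,b)$. If $h(w,b)=w$, then moving all but one of the reports $b$ to $w$ and using anonymity gives $h(b,w)=w$. So $B\subseteq A$.

Choose a regular point $c\in U$ for $h$, and a small ball around it on which $A$ is parallel. Since $A_c^*\subseteq A_c$, no nonzero vector is orthogonal to $A_c$. Thus $A_c$ has nonempty interior. Put
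\[
U'=\{\exp_c(-u):u\in\inte A_c\text{ small}\}.
\]
For $w\in U'$ we have $\log_wc\in A_w$, so $f(c,w,\ldots,w)=w$. Freezing one agent at $c$ therefore gives an anonymous strategyproof mechanism for $n-1$ agents that is unanimous on $U'$. By repeating this step, we may assume $n=3$.

Let $g(a,b)=f(a,b,c)$. Proposition~\ref{prop:type} gives parallel lines on $U'$ and a parallel cone $K$, without axes, that is self-dual in their orthogonal complement $V$. We will prove $V=0$. Then $U'$ has local parallel frames and is flat.

For $w=\exp_c(-u)\in U'$, identify $T_wM$ with $T_cM$ by radial transport. Then $A_w=A_c$, which we denote by $A$, and $\log_wc=u$. The cone $K$ and the space $V$ also become independent of $w$. Indeed, they are constant along each ray, and two rays can be joined within $U'$ arbitrarily near $c$, where the holonomy of the resulting loop tends to the identity.

\textbf{Step 2: Show that $K\subseteq B$.}
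Let $\xi\in K$ be small. For $w\in U'$ and small $\epsilon>0$, the point $b=\exp_w(\epsilon\xi)$ satisfies $f(w,b,c)=w$. Hence $f(w,b,w)=w$, and so $\xi\in A$.

We may therefore choose $w=\exp_c(-u)$ with $u\in\inte A$ arbitrarily close to $\xi$. Put $c'=\exp_w(\epsilon u)$. Lemma~\ref{lem:segment}(a) gives $f(w,b,c')=w$. The third agent's cost is $1$-Lipschitz, so
\[
d(b,f(w,b,b))\ge d(c',w)-d(b,c')=\epsilon(|u|-|u-\xi|)+o(\epsilon).
\]
On the other hand, the merged agent in $h$ can attain $\exp_w(-u')$ for every small $u'\in A$. The left side is thus at most $\epsilon\dist(\xi,-A)+o(\epsilon)$. Letting $\epsilon\to0$ and then $u\to\xi$ gives $\dist(\xi,-A)=|\xi|$. This means $\xi\in A^*=B$.

\textbf{Step 3: Use the frozen agent's incentives.}
We claim that, for orthogonal $\alpha,\beta\in K$ and for $e\in V$,
\begin{equation}\label{eq:lattice}
\alpha-e\in K\ \text{ and }\ \beta-e\in K\quad\Longrightarrow\quad-e\in K.
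\end{equation}
By perturbing $e$, we may assume that $\alpha-e$ and $\beta-e$ lie in the interior of $K$ relative to $V$. Choose $w=\exp_c(-u)\in U'$ regular for $g$, and let $L\supseteq K$ be the self-dual cone of $g$ at $w$. Put
\[
a=\exp_w(\epsilon\alpha),\qquad b=\exp_w(\epsilon\beta),\qquad w'=\exp_w(\epsilon e).
\]

First we show that $y=g(a,b)$ is within $o(\epsilon)$ of $w$. Since $g(w,b)=w$, we have $d(a,y)\le d(a,w)$. Any limit $y_0$ of $\epsilon^{-1}\log_wy$ therefore satisfies $|\alpha-y_0|\le|\alpha|$. Since $g(y,b)=y$, Lemma~\ref{lem:cones}(b) gives $\beta-y_0\in L$. Pairing with $\alpha\in L$ yields $\ip\alpha{y_0}\le0$, and so $y_0=0$.

Next we show that $f(a,b,w')=w'$. The points $a,b,w'$ lie in one totally geodesic leaf of $V$. For small $\epsilon$, it follows that $\log_{w'}a$ and $\log_{w'}b$ lie in $K\subseteq B\subseteq A$. In particular $f(a,w',w')=w'$, so $z=f(a,b,w')$ satisfies $d(b,z)\le d(b,w')$. Also $h(w',z)=z$, so $\ip{\log_{w'}b}{\log_{w'}z}\le0$ by the definition of $B$. Inequality \eqref{eq:convex} gives $z=w'$.

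The agent at $c$ can thus obtain $w'$ instead of $y$. Strategyproofness gives $d(c,w')\ge d(c,w)-o(\epsilon)$, and hence $\ip ue\le0$. This holds for a dense set of small vectors $u\in A$, so $e\in A^\circ$. Since $K\subseteq A$ and $K$ is self-dual in $V$, we get $-e\in K$, proving \eqref{eq:lattice}.

\textbf{Step 4: Conclude that $V=0$.}
Let $x_1,x_2$ span distinct extreme rays of $K$. Moreau's theorem gives $x_1-x_2=\alpha-\beta$ with orthogonal $\alpha,\beta\in K$. Put $z=x_1-\alpha=x_2-\beta$. Applying \eqref{eq:lattice} to $e=-z$ gives $z\in K$. By extremality $z$ lies on both rays, so $z=0$ and $x_1\perp x_2$. Thus every extreme ray of $K$ is spanned by an axis. As $K$ has no axes and is generated by its extreme rays, $K=\{0\}$ and $V=0$.
\end{proof}

\subsection{Dictatorship in the Absence of Tubes}

A \emph{tube} is a nonempty open subset of $M$ that is isometric, as a Riemannian manifold, to $(0,\infty)\times N$. Here $N$ need not be complete and may be a point. A tube has infinite volume, and the Ricci tensor is degenerate throughout it.

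\begin{theorem}\label{thm:dictator}
If $M$ has no tube, then for every $n\ge2$ the unanimous strategyproof mechanisms are exactly the products of dictatorships.
\end{theorem}

\begin{proof}
Products of dictatorships are clearly unanimous and strategyproof. For the converse, Steps 1 and 2 treat two agents.

\textbf{Step 1: The regular cones are subspaces.}
Suppose that $A_x$ is not a subspace for some $x\in\Omega$. On the component of $\Omega$ containing $x$, the field $s(A)$ is nonzero and parallel, and it lies in $A\cap B$. By Lemma~\ref{lem:forward}, its unit-speed flow $\psi_t$ exists in $\Omega$ for all $t\ge0$. Let $N$ be a small piece of the orthogonal leaf through $x$. Then $(t,p)\mapsto\psi_t(p)$ is a local isometry on $(0,\infty)\times N$. For some small $t_0>0$, this map is injective on $[0,t_0]\times N$.

Since $M$ has no tube, the map on $(0,\infty)\times N$ is not injective, however much we shrink $N$. So there are $p,p'$ arbitrarily near $x$ with $\psi_t(p)=p'$ for some $t\ge t_0$. Lemma~\ref{lem:global} gives $\psi_{t_0}(p)\in O_1(p')$. In the limit, $y=\psi_{t_0}(x)$ lies in $O_1(x)$, by Lemma~\ref{lem:cones}(b). We also have $x\in O_2(y)$. Thus $y=f(y,x)=x$, a contradiction.

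\textbf{Step 2: The manifold splits.}
Every limit cone $L$ is now a subspace. At each point $B^*\subseteq L$ and $A^*\subseteq L^\perp$, so $A^*\cap B^*=\{0\}$. Lemma~\ref{lem:cones}(d) then gives $A\cap B=\{0\}$ everywhere. Since $L\subseteq A$ and $L^\perp\subseteq B$, convexity forces $A=L$ and $B=L^\perp$. So $A$ and $B$ are complementary parallel distributions on $M$.

By Lemma~\ref{lem:global}, $O_2(a)$ is the $A$-leaf through $a$, and $O_1(b)$ is the $B$-leaf through $b$. Two points $w,w'$ that share both leaves coincide, because $w=f(w,w')=w'$.

Write the universal cover as $X\times Y$ according to $A\oplus B$. A deck transformation has the form $(g_1,g_2)$. The point $(g_1x,y)$ shares one leaf with $(x,y)$ and the other with $(g_1x,g_2y)$. It therefore has the same image in $M$ as these two points. Thus $(g_1,\mathrm{id})$ is also a deck transformation, and the splitting descends to $M$. The output lies in $O_2(a)\cap O_1(b)$, so $f$ is a product of dictatorships.

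\textbf{Step 3: Pass to $n$ agents.}
For a nonempty proper coalition $S$, merge $S$ into one agent and its complement into another. Let $L_S$ be the parallel distribution dictated by $S$. Its leaves are the option sets of $S$. The complementary coalition dictates $L_S^\perp$, and Lemma~\ref{lem:segment}(a) shows that $L_S$ increases with $S$.

Partition the agents into three nonempty coalitions $S_1,S_2,S_3$, and let $g$ be the merged three-agent mechanism. The distributions $L_{S_i}$ are mutually orthogonal, and by Step 2 the deck group splits along each of them. Hence $M=M_0\times M_1\times M_2\times M_3$, with $TM_i=L_{S_i}$ for $i\ge1$. If $w=g(a_1,a_2,a_3)$, then $g(a_1,w,w)=w$, so $w$ has the $M_1$-coordinate of $a_1$. The same holds for $M_2$ and $M_3$.

Thus $g$ restricts to a slice $M_0$, where any two equal reports determine the output. For $c$ in this slice, $g(\cdot,\cdot,c)$ is unanimous and strategyproof on $M_0$. The manifold $M_0$ has no tube, so this mechanism is a product of dictatorships. But $g(a,c,c)=g(c,a,c)=c$ for all $a\in M_0$, so both of its factors are points.

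Therefore $M_0$ is a point, and $L_{S\cup T}=L_S\oplus L_T$ for disjoint coalitions. It follows that $TM=\bigoplus_iL_{\{i\}}$. As above, $M$ splits accordingly, and agent $i$ determines the $i$th coordinate.
\end{proof}

\begin{corollary}\label{cor:analytic}
Let $M$ be simply connected and real-analytic, of dimension at least two, and let $n\ge2$. There is a nondictatorial unanimous strategyproof mechanism if and only if $M$ is a nontrivial Riemannian product.
\end{corollary}

\begin{proof}
On a product, two agents can each dictate a factor. If $M$ is not a product, it has no Euclidean factor. By (G1) and (G4) it then has no local nonzero parallel vector field, and hence no tube. Apply Theorem~\ref{thm:dictator}.
\end{proof}

Analyticity cannot be dropped. Take a smooth metric $dr^2+\varphi(r)^2d\theta^2$ on the plane, with $\varphi$ nondecreasing and $\varphi(r)=1$ for $r\ge r_1$. This capped cylinder is simply connected and not flat, so it is not a product. Put $r_0=r_1+\pi$. Let the output have the angle of $a$ and the radius $\min\{r_a,\max\{r_b,r_0\}\}$.

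Agent 1 receives her nearest point in the disk $\{r\le\max\{r_b,r_0\}\}$. Agent 2 has no influence if $r_a\le r_0$. Otherwise her option set is the meridian segment from radius $r_0$ to $a$. If $r_b\ge r_0$, she receives its nearest point, because distances on $\{r\ge r_0\}$ are those of the flat cylinder. If $r_b<r_0$, she does so because truncating the radius at $r_0$ is $1$-Lipschitz. The mechanism is therefore unanimous, strategyproof, and nondictatorial.

\section{Conclusion}\label{sec:conclusion}

Strategyproofness for two agents forces a cone field that is parallel on an open dense set, and on simply connected manifolds every parallel cone field is realized. On those manifolds, two agents can be treated equally exactly when the space splits off a line, and three or more agents exactly when it is Euclidean.

Two questions remain open here. Without simple connectivity, our existence results for anonymous mechanisms constrain only the universal cover; we expect the same two conditions to hold for $M$ itself. We also do not classify nonanonymous mechanisms with three or more agents on manifolds that contain tubes. For real-analytic manifolds, a natural guess is that each curved irreducible factor is controlled by at most two agents.

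\end{document}
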